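# Voting over processing orders attains the optimal expected error, while for some classes no Bayesian vote does

Claude

*Autonomous unpublished manuscript*

**Abstract:** Classifiers of the Guaranteed Error Machine type depend on arbitrary choices, and experiments suggest that voting over these choices reduces the probability of error. We prove that such a vote can improve the worst-case rate of learning. The setting is noise-free binary classification on a countable feature space, with $N$ examples and a target in a class of VC dimension $d$. Each of our base classifiers scans the whole training set in its own order and retains only its mistakes. At most $O(d)$ examples are retained by half or more of the pool, so the vote has the optimal expected error $O(d/N)$. We then construct a class of VC dimension at most 7 on which the Bayesian vote of the consistent classifiers has worst-case expected error $\Omega(\ln N/N)$, whatever the prior, including priors on classifiers outside the class. The same lower bound holds for symmetric kernel votes and for every rule that returns the cheapest consistent classifier under a fixed cost. In particular, it holds for each member of our pool.

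*Keywords:* Classification, Majority voting, Support points, Bayesian learning, Sample complexity.

## 1. INTRODUCTION

A classification algorithm turns a training set of pairs $(x_i,y_i)$ into a map $\widehat y$ from features to labels. Its merit is measured by $\mathrm{PE}(\widehat y)$, the probability that a new pair is misclassified. In the Guaranteed Error Machine (GEM) of Campi [2010], the classifier is determined by some of the examples, called support points. Their number certifies $\mathrm{PE}(\widehat y)$ without a test set, and such classifiers are therefore called self-testing.

Carè et al. [2020] proposed to run GEM from every possible starting point, always on the same data, and to take a vote. They bounded the error of the vote by the average error of the voters divided by an agreement index. Such a bound is never smaller than the average error, so it cannot show that voting helps.

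This leaves open the question behind their proposal. Can a vote of self-testing classifiers achieve something that no single classifier of the same kind can? If it can, would the classical Bayesian vote do as well, given a suitable prior?

### 1.1 Contribution and structure of the paper

We answer both questions for noise-free data on a countable feature space, in terms of worst-case expected error. The base classifiers we study are self-testing minimum-cost rules; the geometric construction of GEM itself is not analysed.

Section 2 introduces *ranked* rules, a family that contains minimum-cost rules, Bayesian votes and kernel votes. Section 3 constructs, for every class of VC dimension $d$, a pool indexed by processing orders whose vote has expected error at most $1250d/(N+1)$ (Theorem 1). The voters can be designed to have $O(d\ln^2(eN/d))$ support points on average (Theorem 2). Section 4 exhibits one class of VC dimension at most 7 on which every ranked rule has worst-case expected error at least $\ln N/(12N)$ (Theorem 3). Section 5 collects conclusions and limitations.

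### 1.2 Existing literature and related research

The optimal worst-case expected error is of order $d/N$, see Haussler, Littlestone and Warmuth [1994]. After Simon [2015], votes attaining this rate were found by Hanneke [2016], Larsen [2023] and Aden-Ali et al. [2023, 2024]. Their voters learn from entire subsamples. Ours fit the whole training set but learn only from their own mistakes, which makes them self-testing and requires a different proof. We share with Simon and Hanneke the idea of controlling the overlap of error regions.

Voting along a mistake-driven run is familiar from Freund and Schapire [1999]. Theorem 2 adapts the logistic filtering of Bradley and Schapire [2007]. Its closest precedents are Głuch and Urbanke [2021], who learn from polylogarithmically many random counterexamples, and da Cunha et al. [2024], who obtain randomized stable compression from boosting. A single stable compression scheme cannot always have $O(d)$ support points, see arXiv:2612.21318 and arXiv:2612.23478. Theorem 1 shows that the support points shared by a majority can.

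On the negative side, a logarithmic loss is known for particular consistent algorithms (Auer and Ortner [2007]) and, on some classes, for all algorithms whose output lies in the class (Bousquet et al. [2020]). We borrow their coupon-collector step. Those results do not rule out a good cost or prior on a larger family of classifiers, and Theorem 3 does. Haussler, Kearns and Schapire [1994] proved that the Bayesian vote has error $O(d/N)$ when the target is drawn from the prior; we show that, for some classes, no prior achieves this for all targets.

Minimum-cost rules are studied as compression schemes in Darnstädt et al. [2016], and limits of regularization for multiclass problems appear in Asilis et al. [2024] and Hou [2026]. The nested cycles of Section 4 are inspired by the bounded time-stamps of Israeli and Li [1993].

## 2. PRELIMINARY DEFINITIONS AND RESULTS

Let $X$ be countable and let $\mathcal H\subseteq\{0,1\}^X$ have VC dimension at most $d$, with $d\ge1$. An *example* is a pair $z=(x,y)$. A *sample* is a finite set of examples that are all classified correctly by some $h\in\mathcal H$. We write $S+z$ and $S-z$ for adding and removing an example.

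A distribution is *realizable* if its labels are given by a member of $\mathcal H$. The training set $S_N$ is the set of distinct examples among $N$ independent draws from such a distribution. A *rule* $\mathcal A$ maps samples to classifiers, which need not belong to $\mathcal H$.

Let $\mathrm{loo}(\mathcal A,S)$ be the number of $z\in S$ that are misclassified by $\mathcal A(S-z)$. If $\mathcal A$ always fits its input, exchangeability gives

$$\mathbb E\,[\mathrm{PE}(\mathcal A(S_N))]\le\frac{\mathbb E\,[\mathrm{loo}(\mathcal A,S_{N+1})]}{N+1}.\tag{1}$$

Indeed, when one of $N+1$ draws is left out, it can be misclassified only if it occurs exactly once.

*Definition 1.* (Three families of rules).

(a) A *minimum-cost rule* fixes a totally ordered family of classifiers and returns the least member consistent with $S$. Such a member is assumed to exist for every sample.

(b) A *Bayesian vote* fixes a probability $\pi$ on $\{0,1\}^X$. Writing $\pi(T)$ for the mass of the classifiers consistent with $T$, it outputs 1 at $x$ if $\pi(S+(x,1))>\pi(S+(x,0))$, and 0 otherwise.

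(c) A *kernel vote* fixes a symmetric function $K:X\times X\to\mathbb R$. It outputs 1 at $x$ if $\sum_{(x',y')\in S}(2y'-1)K(x,x')>0$, and 0 otherwise. ⋆

*Definition 2.* (Ranked rule). A rule $\mathcal A$ is *ranked* if there are maps $\Phi,\Theta$ from samples to a totally ordered set such that, for every sample $S$ and every $z\in S$,

$$\mathcal A(S-z)\text{ misclassifies }z\iff\Phi(S-z)<\Theta(S).\qquad\star$$

No monotonicity is required of $\Phi$, and a ranked rule may change its output after an example that it classified correctly.

**Proposition 1.** The rules in Definition 1 are ranked.

*Proof.* For (a), take $\Phi(S)=\Theta(S)=\mathcal A(S)$. We always have $\mathcal A(S-z)\le\mathcal A(S)$, with equality exactly when $\mathcal A(S-z)$ is correct on $z$.

For the other cases, let $o(S)$ count the labels equal to 1, and order pairs lexicographically. In (b), an error occurs exactly when $\pi(S-z)>2\pi(S)$, or when equality holds and $z$ has label 1. Hence we take $\Phi(S)=(-\pi(S),o(S))$ and $\Theta(S)=(-2\pi(S),o(S))$.

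In (c), let $Q(S)$ be the sum of $(2y-1)(2y'-1)K(x,x')$ over the unordered pairs of distinct examples of $S$. An error occurs exactly when $Q(S-z)>Q(S)$, or when equality holds and $z$ has label 1. Take $\Phi(S)=\Theta(S)=(-Q(S),o(S))$. □

## 3. A POOL OF MISTAKE-DRIVEN CLASSIFIERS

An index $c\in C$ assigns to every $x\in X$ a *stamp* $\tau(x)$ and a *coin* $\gamma(x)$. Under the voting measure $\mathbb P_C$, these variables are independent, the stamps are exponential with mean 1, and the coins are uniform on $[0,1)$. We discard the null set on which two stamps coincide. The measure $\mathbb P_C$ does not depend on the data.

A *predictor* is a measurable map that, given a time $t$ and a finite set of examples with their stamps, all smaller than $t$, returns a function $q_t:X\to[0,1]$. Given a finite set $D$ of examples, the *guess* at $x$ is $\mathbb 1\{\gamma(x)<q_{\tau(x)}(x)\}$. Here $q_{\tau(x)}$ is computed from the members of $D$ whose stamps precede $\tau(x)$.

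*Definition 3.* (Base and majority classifiers). Scan $S$ by increasing stamp, starting from $D=\emptyset$, and add an example to $D$ whenever the guess at it is wrong. The final set $D_c(S)$ is the set of *support points*. The base classifier $\widehat y_c=\mathcal A_c(S)$ returns the recorded label at a support point, and the guess given $D_c(S)$ elsewhere. The majority classifier is

$$\widehat y_*(x)=\mathbb 1\{\mathbb P_C\{\widehat y_c(x)=1\}>1/2\}.\qquad\star$$

**Proposition 2.** For every $c$:

(i) $\mathcal A_c$ is a minimum-cost rule;

(ii) if $D_c(S)\subseteq S'\subseteq S$, then $D_c(S')=D_c(S)$;

(iii) for $z\in S$, $\mathcal A_c(S-z)$ misclassifies $z$ if and only if $z\in D_c(S)$.

*Proof.* Correctly guessed examples do not affect the scan, which gives (ii). The scans of $S$ and $S-z$ coincide before the stamp of $z$, which gives (iii).

For (i), take any finite $E\subseteq X$. Label its points by increasing stamp, each with the opposite of the current guess. Let $h_E$ return these labels on $E$ and the resulting guess elsewhere. Declare $h_E<h_{E'}$ if the earliest point of $E\triangle E'$ lies in $E'$; this is a total order.

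If $E$ is the set of features of $D_c(S)$, then $h_E=\mathcal A_c(S)$ fits $S$. Suppose that another $h_{E'}$ fits $S$, and let $x$ be the earliest point of $E\triangle E'$. The two guesses at $x$ coincide. If $x\in E$, this guess contradicts the label in $S$, and $h_{E'}$ returns it, which is impossible. Thus $x\in E'$ and $h_E<h_{E'}$. □

*Remark 1.* Property (ii) is the preference property of Campi and Garatti [2023], and by (iii) a misclassified example changes the support set. Their theory therefore bounds $\mathrm{PE}(\widehat y_c)$, with confidence $1-\beta$, by a function of $|D_c|$, $N$ and $\beta$ alone. The base classifiers are thus self-testing. ⋆

Fix a map $\mathrm{fit}$ that returns a member of $\mathcal H$ consistent with its input whenever one exists, and an arbitrary member otherwise. The *plain predictor* sets $q_t$ equal to $\mathrm{fit}$ of the support points found before $t$.

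Let $a_t(z)=|q_t(x)-y|$ be the probability of a wrong guess on $z=(x,y)$ at time $t$. We need only the following property of a predictor.

*Condition 1.* (Parameters $t_0,\varepsilon,\eta$). During the scan of any sample and for every $t\le t_0$, there is a finitely supported probability $\alpha_t$ on $\mathcal H$ such that

$$a_t(z)\le2\alpha_t\{h:h\text{ misclassifies }z\}+\eta\quad\text{for all }z.$$

Moreover, every $h$ in the support of $\alpha_t$ fits all support points with stamp smaller than $t-\varepsilon$. ⋆

The plain predictor satisfies Condition 1 for every $t_0$, with $\varepsilon=\eta=0$.

Define the *support frequency* $w_S(z)=\mathbb P_C\{z\in D_c(S)\}$. By Proposition 2(iii), it is the weight of the voters that misclassify $z$ when trained on $S-z$.

**Lemma 1.** Assume Condition 1. Let $R\subseteq S$ have $r\ge d$ elements, and let $\mu$ be the expected number of support points in $R$ with stamp at most $t_0$. Then

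$$\mu^2\le r\Big[2(\varepsilon+\eta t_0)\mu+4t_0\,d\Big(2+\ln\frac rd\Big)\Big].\tag{2}$$

*Proof.* Reveal the stamp and coin of each example when the scan reaches it. The counting process that jumps when $z=(x,y)$ becomes a support point has compensator

$$U_t(z)=\int_0^t a_s(z)\,\mathbb 1\{\tau(x)\ge s\}\,\mathrm ds .$$

Set $U_t=0$ for $t<0$, and $U_t(g)=\sum_{z\in g}U_t(z)$ for $g\subseteq R$. Then $\mu=\mathbb E_C[U_{t_0}(R)]$.

Let $\mathcal G$ consist of the sets $\{z\in R:h\text{ misclassifies }z\}$, $h\in\mathcal H$. Sauer's lemma gives $|\mathcal G|\le(er/d)^d$. For fixed $g$, the process

$$e^{U_t(g)}\,\mathbb 1\{g\text{ contains no support point with stamp}\le t\}$$

is a nonnegative martingale with mean 1. Let $\Gamma$ be the supremum of $U_t(g)$ over the $g\in\mathcal G$ and $t\le t_0$ for which this indicator equals 1. The maximal inequality and a union bound give $\mathbb P_C\{\Gamma>v\}\le|\mathcal G|e^{-v}$. Hence

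$$\mathbb E_C[\Gamma]\le1+\ln|\mathcal G|\le d\,(2+\ln(r/d)).$$

By continuity of $U$, the error set $g$ of any $h$ in the support of $\alpha_t$ satisfies $U_{t-\varepsilon}(g)\le\Gamma$. Condition 1 then yields

$$\sum_{z\in R}U_{t-\varepsilon}(z)\,a_t(z)\le2\Gamma+\eta\,U_{t_0}(R).$$

Since $U_t(z)\le U_{t-\varepsilon}(z)+\varepsilon$ and $\mathrm dU_t(z)\le a_t(z)\,\mathrm dt$,

$$\sum_{z\in R}U_{t_0}(z)^2=2\sum_{z\in R}\int_0^{t_0}U_t(z)\,\mathrm dU_t(z)\le2(\varepsilon+\eta t_0)\,U_{t_0}(R)+4t_0\Gamma .$$

The left-hand side is at least $U_{t_0}(R)^2/r$. Taking expectations and applying Jensen's inequality gives (2). □

**Theorem 1.** Assume Condition 1 with $t_0=3$, $\varepsilon=1/10$ and $\eta=1/120$. In every sample $S$, at most $1250d$ examples have $w_S(z)\ge1/2$. Consequently, for every realizable distribution,

$$\mathbb E\,[\mathrm{PE}(\widehat y_*)]\le\frac{1250\,d}{N+1}.\tag{3}$$

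For the plain predictor, the majority of five base classifiers drawn independently from $\mathbb P_C$ also has expected error $O(d/N)$, where the expectation includes their draw.

*Proof.* Let $R=\{z\in S:w_S(z)\ge1/2\}$ and suppose that $r=|R|\ge d$. A stamp exceeds 3 with probability $e^{-3}<0.05$, so $\mu\ge0.45r$. Also $2(\varepsilon+\eta t_0)=1/4$. By (2),

$$0.09\,r^2\le\mu(\mu-r/4)\le12\,rd\,(2+\ln(r/d)).$$

Thus $r/d\le134\,(2+\ln(r/d))$, which forces $r/d<1250$. The vote trained on $S-z$ can misclassify $z$ only if $z\in R$, so (1) gives (3).

For the plain predictor, let $r(\theta)$ count the examples with $w_S(z)\ge\theta$, for $0<\theta\le1$. If $r(\theta)\ge d$, apply (2) to these examples with $\varepsilon=\eta=0$ and $t_0=\ln(2/\theta)$. Since $\mu\ge\theta r(\theta)/2$,

$$\frac{r(\theta)}d\le\frac{16\ln(2/\theta)}{\theta^2}\Big(2+\ln\frac{r(\theta)}d\Big).$$

Using $2+\ln\rho\le8\rho^{1/8}$, we obtain $r(\theta)=O(d\,\theta^{-5/2})$. Therefore

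$$\sum_{z\in S}w_S(z)^3=\int_0^13\theta^2r(\theta)\,\mathrm d\theta=O(d).$$

Three or more of five independent voters misclassify a left-out example $z$ with probability at most $10\,w_S(z)^3$. Averaging (1) over their draw concludes the proof. □

Theorem 1 says nothing about the quality of the individual voters. We now show that, on average, they can be made accurate as well.

We use the following standard consequence of Dudley's entropy bound, see Boucheron et al. [2005]. There is a universal constant $C_0\ge1$ such that, for a finite set $B$, a family $\mathcal G$ of VC dimension at most $d$, and independent uniform signs $\sigma_z$,

$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{z\in g\cap B}\sigma_z\Big|\le C_0\sqrt{d|B|}.\tag{4}$$

**Theorem 2.** For every $N\ge d$, there is a predictor that satisfies the assumption of Theorem 1 and for which

$$\mathbb E_C|D_c(S)|=O\big(d\ln^2(eN/d)\big)$$

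for all samples with $|S|\le N+1$. By (1), the expected error of its voters, averaged over $\mathbb P_C$, is $O(d\ln^2(eN/d)/N)$.

*Proof.* Put $L=5+2\ln((N+1)/d)$ and $m=\lceil4\cdot80^3C_0^2d\rceil$. Divide time into 31 *periods*, starting at $0,0.1,\dots,3$; the last one is unbounded. At any moment, let $f=2\,\mathrm{fit}(D)-1$, where $D$ is the current support set.

At the start of a period, set $F=Lf$. The period is divided into *rounds*. A round is completed when it has produced $m$ new support points, and we then update

$$F\leftarrow(1-1/L)F+f.$$

The predictor is $q_t=1/(1+e^{-F})$.

*Condition 1.* The function $F/L$ is a convex combination of the functions $f$ computed in the current period. These fit all support points of earlier periods. If weight $\alpha$ of this combination is wrong on $z$, then $a_t(z)=1/(1+e^{L(1-2\alpha)})$. This is at most $2\alpha+e^{-L}$: by convexity if $\alpha\le1/2$, and trivially otherwise. Since $e^{-L}<1/120$, Condition 1 holds with the required parameters.

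*A potential.* Fix a period and condition on the past at the start of one of its rounds. Let $V$ be the set of examples not yet scanned. Their residual stamps and their coins are independent, with the original laws. For $z=(x,y)\in V$, put

$$u(z)=(2y-1)F(x),\qquad a(z)=\frac1{1+e^{u(z)}},$$

$$W=\sum_{z\in V}a(z),\qquad\Psi=\sum_{z\in V}\ln\big(1+e^{-u(z)}\big).$$

Since $|u|\le L$, we have $W\le\Psi\le3LW$. Let $\Psi'$ be the potential at the start of the next round. Let $W'$ be the sum of $a(z)$ over the members of $V$ that the new $f$ misclassifies. Both are set to zero if the round is not completed within the period.

Changing $u(z)$ by $\delta$ changes its term of $\Psi$ by

$$\ln\big(1+a(z)(e^{-\delta}-1)\big)\le a(z)(e^{-\delta}-1).$$

In the update, $\delta\ge-2$ always, $\delta\ge0$ if $f$ is correct, and $\delta\ge1/2$ if in addition $u(z)\le L/2$. The examples with $u(z)>L/2$ contribute at most $(N+1)e^{-L/2}\le d$ to $W$. Removing scanned examples only lowers the potential. Hence

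$$\Psi'\le e^2\Psi\qquad\text{and}\qquad\Psi'\le\Psi-0.39\,(W-d)+6.78\,W'.\tag{5}$$

*Decrease of the potential.* Let $V_0\subseteq V$ consist of the examples whose coins would give a wrong guess under the current $F$. Completion requires $|V_0|\ge m$, which has probability at most $W/m$. If $W\le m/20$, then (5) gives $\mathbb E\Psi'\le\Psi/2$.

If $W>m/20$, put $s=m/(80W)<1$. Let $B$ consist of the members of $V_0$ whose residual stamp is below the $s$-quantile of the exponential law. Each $z$ belongs to $B$ independently, with probability $s\,a(z)$. Thus $\mathbb E|B|=m/80$, and $|B|>m$ has probability at most $1/80$.

If the round is completed and $|B|\le m$, all of $B$ is among the new support points, so the error set of the new $f$ misses $B$. On that event,

$$sW'\le\sup_g\sum_{z\in g}\big(s\,a(z)-\mathbb 1\{z\in B\}\big),$$

where $g$ ranges over the error sets in $V$ of members of $\mathcal H$. By symmetrization and (4), this supremum has mean at most $2C_0\sqrt{dm/80}$. Therefore

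$$\mathbb EW'\le W/80+2C_0W\sqrt{80d/m}\le W/40 .$$

As $d\le W/10$, (5) gives $\mathbb E\Psi'\le\Psi-W/6$. In both cases, then,

$$\mathbb E\Psi'\le\Big(1-\frac1{18L}\Big)\Psi .$$

*Counting rounds.* At the start of a period, $\Psi\le(N+1)(L+1)\le de^L$. Given the past, a round is completed with probability at most $\Psi/m$. Numbering rounds from zero, round $i$ is thus completed with probability at most $\min\{1,e^{L-i/(18L)}\}$. These bounds sum to $O(L^2)$. Each round produces at most $m$ support points, and each of the 31 periods has at most one incomplete round. □

## 4. A CLASS FOR WHICH NO PRIOR AND NO COST IS OPTIMAL

**Theorem 3.** There is a class $\mathcal H^\star$ of VC dimension at most 7, on a countable domain, such that every ranked rule $\mathcal A$ has the following properties.

(i) For every $k\ge1$, there is a sample $S$ with $\mathrm{loo}(\mathcal A,S)=|S|=k+1$.

(ii) For every $N\ge9$, there is a realizable distribution under which

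$$\mathbb P\Big\{\mathrm{PE}(\mathcal A(S_N))\ge\frac{\ln N}{3N}\Big\}\ge\frac14 .$$

The proof needs a *finite* family of samples in which every member of size at most $k$ can be extended, at some point, by either label. Thresholds on a dense line have this extension property, but their family of samples is infinite. We replace the line by $k$ nested cycles. A classifier must then cut each cycle somewhere, and the difficulty is to prevent the $k$ cuts from raising the VC dimension. We do so by tying all the cuts to a single ordered parameter.

### 4.1 The construction

For integers $k\ge0$ and $J\ge1$, we define a finite domain $X_{k,J}$ and a finite set of *states* $\Omega_{k,J}$. We also define classifiers $h_{j,\omega}$, indexed by a *scale* $j\in\{1,\dots,J\}$ and a state $\omega$.

For $k=0$, the domain is a single point, the states are 0 and 1, and $h_{j,\omega}\equiv\omega$.

For $k\ge1$, put $n=4^{J+1}$, and mark with a prime the objects with parameters $(k-1,n)$. Let

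$$\Omega_{k,J}=\mathbb Z_n\times(\Omega')^{\mathbb Z_n},\qquad X_{k,J}=\mathbb Z_n\times(\Omega')^{\mathbb Z_n}\times X'.$$

Given $j$ and $\omega=(t,b)$, let $\Lambda$ be the unique integer such that

$$2\cdot4^j\le\Lambda<4^{j+1},\qquad\Lambda\equiv t\pmod{2\cdot4^j}.$$

The *lag* of a point $x=(s,v,x')$ is the representative $\delta\in\{0,\dots,n-1\}$ of $t-s$. With $\lambda=\Lambda-\delta$, we set $h_{j,\omega}(x)=1$ if and only if

- (H1) $\lambda\ge4^j$;
- (H2) $v_{s-i}=b_{s-i}$ for $i=1,\dots,\lambda$;
- (H3) $h'_{\lambda,b_s}(x')=1$.

Conditions (H2) and (H3) are evaluated only when (H1) holds. Note that the length $\lambda$ of the window checked in (H2) becomes the scale at the next level.

The domain of $\mathcal H^\star$ is the disjoint union of the sets $X_{k,1}$, $k\ge1$. Its members are the classifiers on these sets, extended by zero.

### 4.2 The VC dimension

Throughout this subsection, intervals may be empty.

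**Lemma 2.** For fixed $\omega$ and $x$, the set $\{j:h_{j,\omega}(x)=1\}$ is an interval of integers.

*Proof.* The case $k=0$ is immediate. For $k\ge1$, both $\Lambda$ and $\Lambda-4^j\in[4^j,3\cdot4^j)$ increase with $j$. Thus (H1) selects a final segment of scales, on which $\lambda$ is increasing. Within it, (H2) selects an initial segment, and (H3) selects an interval by induction. □

For $4\le\lambda<n$, let $p(\lambda)$ be the largest power of 4 not exceeding $\lambda$. Call such a $\lambda$ *admissible at* $s\in\mathbb Z_n$ if $\lambda\equiv s\pmod{2p(\lambda)}$. Whenever (H1) holds, $\lambda$ is admissible at $s$ and $p(\lambda)=4^j$.

**Lemma 3.** Fix $s$ and $\delta\ge1$. Among the values admissible at $s$, those with $\lambda-p(\lambda)\ge\delta$ form a final segment with at most one value removed.

*Proof.* If there is such a value, let $\lambda_0$ be the least one and put $p_0=p(\lambda_0)$. Then $\delta<3p_0$.

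Suppose that $\lambda>\lambda_0$ is admissible and that $\rho=\lambda-p(\lambda)<\delta$. We cannot have $p(\lambda)=p_0$, so $p(\lambda)\ge4p_0$. Fix an integer representative of $s$. Admissibility says that $s-\rho$ is an odd multiple of $p(\lambda)$.

In particular, $\rho\equiv s\pmod{4p_0}$. Since $0\le\rho<4p_0$, this determines $\rho$. Then $p(\lambda)$ is determined as the largest power of 2 dividing $s-\rho$. Hence $\lambda$ is unique. □

The next lemma says that a nonzero labelling of a set is described by one of its positive points and one ordered parameter.

**Lemma 4.** To each $\bar x\in X_{k,J}$ one can associate:

- a finite totally ordered set $O(\bar x)$;
- a nondecreasing map $\iota_{\bar x}:O(\bar x)\to\{1,\dots,J\}$;
- for each $x\in X_{k,J}$, a union $I(\bar x,x)$ of at most two intervals of $O(\bar x)$.

These can be chosen so that the following holds. If $h=h_{j,\omega}$ is not identically zero on $A\subseteq X_{k,J}$, there are $\bar x\in A$ with $h(\bar x)=1$ and $\xi\in O(\bar x)$ with $\iota_{\bar x}(\xi)=j$ such that

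$$h(x)=1\iff\xi\in I(\bar x,x)\qquad\text{for all }x\in A.\tag{6}$$

*Proof.* For $k=0$, take $O=I=\{1,\dots,J\}$ and the identity map.

*Definition of the objects.* Let $k\ge1$ and $\bar x=(s,\bar v,\bar x')$. For $\xi\in O(\bar x')$, write $\lambda=\lambda(\xi)=\iota_{\bar x'}(\xi)$. Let $O(\bar x)$ consist of the $\xi$ for which $\lambda(\xi)$ is admissible at $s$, with the inherited order. Put $\iota_{\bar x}(\xi)=\log_4p(\lambda(\xi))$.

Write $x=(s-\delta,v,x')$ with $0\le\delta<n$. If $\delta=0$, let $I(\bar x,x)$ consist of the $\xi\in O(\bar x)$ such that

$$\xi\in I(\bar x',x'),\qquad v_{s-i}=\bar v_{s-i}\quad(1\le i\le\lambda).$$

The second requirement selects an initial segment, so there are at most two intervals.

If $\delta\ge1$, let $I(\bar x,x)$ consist of the $\xi\in O(\bar x)$ such that

$$\lambda-p(\lambda)\ge\delta,\qquad v_{s-i}=\bar v_{s-i}\quad(\delta<i\le\lambda),\qquad h'_{\lambda-\delta,\,\bar v_{s-\delta}}(x')=1.\tag{7}$$

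As conditions on the admissible values $\lambda$, these select a final segment with at most one value removed (Lemma 3), an initial segment, and an interval (Lemma 2). Since $\lambda(\xi)$ is nondecreasing, there are again at most two intervals.

*Choice of $\bar x$ and $\xi$.* Let $\omega=(t,b)$, and let $\delta_0$ be the smallest lag of a point of $A$ at which $h=1$. Put $s=t-\delta_0$ and $\lambda=\Lambda-\delta_0$. Let $A'$ consist of the $x'$ such that $(s,v,x')\in A$ for some $v$ satisfying (H2).

The classifier $h'_{\lambda,b_s}$ is not identically zero on $A'$, so induction provides $\bar x'\in A'$ and $\xi$ with $\lambda(\xi)=\lambda$. Choose $\bar x=(s,\bar v,\bar x')\in A$ with

$$\bar v_{s-i}=b_{s-i}\qquad(1\le i\le\lambda).\tag{8}$$

Then $h(\bar x)=1$, $\xi\in O(\bar x)$ and $\iota_{\bar x}(\xi)=j$.

*Verification of (6).* Take $x=(s-\delta,v,x')\in A$. There are three cases.

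- If $\delta=0$, then by (8) the agreement of $v$ with $\bar v$ is equivalent to (H2). When it holds, $x'\in A'$, and (H3) is equivalent to $\xi\in I(\bar x',x')$ by induction.
- If $1\le\delta\le\lambda-4^j$, the lag of $x$ is $\delta_0+\delta$ and (H1) holds. By (8), conditions (H2) and (H3) for $x$ are the last two conditions in (7).
- If $\delta>\lambda-4^j$, then $\xi\notin I(\bar x,x)$. When $\delta_0+\delta<n$, (H1) fails for $x$. Otherwise the lag of $x$ is $\delta_0+\delta-n<\delta_0$. In both situations $h(x)=0$. □

**Proposition 3.** The VC dimension of $\mathcal H^\star$ is at most 7.

*Proof.* A shattered set admits the all-ones labelling, so it lies in a single $X_{k,1}$. Let $A\subseteq X_{k,1}$ have eight points and fix $\bar x\in A$. As $\xi$ runs through $O(\bar x)$, membership in each of the seven sets $I(\bar x,x)$, $x\ne\bar x$, changes at most four times. Thus $\bar x$ accounts for at most 29 labellings in Lemma 4. Including the zero labelling, $A$ has at most $1+8\cdot29=233<2^8$ labellings. □

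### 4.3 A finite family that can always be extended

Say that a state $\omega$ *fits* a set $T$ of examples if $h_{j,\omega}$ is consistent with $T$ for every scale $j$.

**Lemma 5.** There is a family $\mathcal K$ of sets of examples on $X_{k,J}$ such that:

(a) $\mathcal K$ contains $\emptyset$ and is closed under taking subsets;

(b) every member of $\mathcal K$ is fitted by some state;

(c) if $T\in\mathcal K$ and $|T|\le k$, there is $x$ such that both $T+(x,0)$ and $T+(x,1)$ belong to $\mathcal K$.

*Proof.* For $k=0$, take the empty set and the two one-example sets. For $k\ge1$, write

$$[s,v,T']=\{((s,v,x'),y):(x',y)\in T'\}.$$

Let $\mathcal K$ consist of all sets

$$[s,v,T_1]\cup[s+1,\widetilde v,T_2],\qquad T_1,T_2\in\mathcal K',$$

where $\widetilde v$ agrees with $v$ outside position $s$, and $\widetilde v_s$ fits $T_1$. Property (a) is inherited from $\mathcal K'$.

For (b), obtain $b$ from $\widetilde v$ by placing at position $s+1$ a state that fits $T_2$. Take $\omega=(s+1,b)$ and any scale $j$.

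On the second part of the set, $\lambda=\Lambda\le n-1$, so the window in (H2) avoids position $s+1$. On the first part, $\lambda=\Lambda-1\le n-2$, so the window avoids positions $s$ and $s+1$. Hence (H2) holds on both parts. So does (H1), because $\Lambda-1\ge4^j$. Finally, $b_s$ fits $T_1$ and $b_{s+1}$ fits $T_2$, so (H3) gives the right labels.

For (c), suppose first that $T_1$ and $T_2$ are both nonempty. Then $|T_2|\le k-1$, and we extend $T_2$ by induction. Otherwise $T=[s,v,T']$ for some $s$, $v$ and $T'\in\mathcal K'$. Obtain $\widetilde v$ from $v$ by placing at position $s$ a state that fits $T'$. Then $x=(s+1,\widetilde v,x')$ works, where $x'$ is given by (c) for $\emptyset\in\mathcal K'$. □

*Proof of Theorem 3.* The bound on the dimension is Proposition 3.

(i) Take the family $\mathcal K$ on $X_{k,1}$. By (b), its members are samples, and the point in (c) is never already present in $T$. Hence $\mathcal K$ has members of size $k$. Since it is finite, one of these, say $T$, maximizes $\Phi$.

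Let $x$ be given by (c). Let $z$ be the example at $x$ that $\mathcal A(T)$ misclassifies, and put $S=T+z$. Since $\mathcal A$ is ranked, $\Phi(T)<\Theta(S)$. For every $z'\in S$, the set $S-z'$ belongs to $\mathcal K$ and has size $k$. Therefore

$$\Phi(S-z')\le\Phi(T)<\Theta(S),$$

and $\mathcal A(S-z')$ misclassifies $z'$.

(ii) Put $k=\lfloor\sqrt N\rfloor\ge3$ and take $S=\{z_0,\dots,z_k\}$ from (i). Let $\nu=1-(2k)^{-1/N}$. Then $\nu\le\ln(2k)/N\le1/(k+1)$. Give mass $\nu$ to each of $z_1,\dots,z_k$, and the remaining mass, which is at least $\nu$, to $z_0$.

For $i\ge1$, the example $z_i$ is absent from $S_N$ with probability $1/(2k)$. Any two given examples are both absent with probability at most $(1-2\nu)^N\le1/(2k)^2$. Thus

$$\mathbb P\{S_N=S-z_i\}\ge\frac1{2k}-\frac k{(2k)^2}=\frac1{4k}.$$

These $k$ events are disjoint, and on each of them the probability of error is at least $\nu$. Finally, $\ln(2k)/N\le1/4$ and $2k\ge\sqrt N$ give

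$$\nu\ge\frac78\,\frac{\ln(2k)}N\ge\frac{\ln N}{3N}.\qquad\square$$

Combining Theorems 1 and 3 with Propositions 1 and 2 answers the two questions of the Introduction.

**Corollary 1.** On $\mathcal H^\star$, the vote of the whole pool in Theorem 1 has expected error at most $8750/(N+1)$ under every realizable distribution. For $N\ge9$, each of its base classifiers has expected error at least $\ln N/(12N)$ under some realizable distribution. The same lower bound holds for every minimum-cost rule, Bayesian vote and kernel vote, even if the cost, prior or kernel is chosen as a function of $N$. ⋆

*Remark 2.* Suppose that the prior gives positive mass to every sample. The Bayesian vote then errs at most twice as often as a classifier drawn from the posterior. Posterior sampling therefore has worst-case expected error at least $\ln N/(24N)$ on $\mathcal H^\star$. ⋆

## 5. CONCLUSIONS AND FUTURE STUDIES

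For noise-free data, voting over the order in which a mistake-driven algorithm reads the training set attains the optimal rate of expected error. On a class of constant VC dimension, this vote beats every fixed cost and every prior by a logarithmic factor in the worst case. The gain has a simple description in terms of support points: each voter may have many, but only $O(d)$ of them are shared by half of the pool.

The results concern rates, and the constants are too large for numerical certification. The upper bounds hold in expectation, and we have not proved a version with optimal dependence on the confidence level. In Theorem 3, the unfavourable distribution depends on the rule. The theorem therefore leaves open whether a randomly drawn cost can be optimal on average, without voting. Its statistical part also treats the training set as a set. This is no restriction for minimum-cost rules or for the Bayesian votes of Definition 1, but it excludes kernel sums and noisy-label likelihoods that count repeated examples.
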